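\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\M}{\mathcal M}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\Lop}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Neural Operator Surrogates That Satisfy\\ the Tangential Cone Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
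When a learned forward map itself satisfies the tangential cone condition, its
derivative error drops out of the analysis of Landweber iteration. We ask which
forward maps can be approximated by neural operators with this property. The
answer depends on the number $s$ of measurements and the dimension $d$ of the
span of all Landweber directions. For infinite-dimensional data, every map that
satisfies the cone condition is a limit of networks that satisfy it with the
same constant. For finitely many measurements and a derivative of constant
rank, cone-preserving approximation is possible if and only if $s\ge d$. If
$s<d$, every sufficiently accurate $\tanh$, GELU or SiLU network, whatever its
depth, width and weights, violates the condition in every neighbourhood of
almost every truth. This already happens for one-dimensional Darcy flow, where
adding a sensor that always reads zero removes the obstruction. If the rank
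varies and the cone constant is small, $2d-1$ measurements suffice, and this
number is optimal for ReLU networks. For surjective derivatives, an implicit
layer succeeds even when $s<d$. As an application, surrogate Landweber
iteration converges without a compact preconditioner or a regularity condition
on the truth.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Parameter identification for partial differential equations spends most of its
time on forward and adjoint solves. A neural operator \citep{Kovachki2023},
trained before any measurement is taken, can stand in for both. For an
ill-posed problem this substitution needs justification, because the
convergence of iterative regularisation rests on structural properties of the
forward map that an accurate approximation need not share. The best known of
these is the tangential cone condition \citep{HNS1995,KNS2008}.

\citet{Gai2026} analyse Landweber iteration with a neural-operator surrogate
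under two alternative hypotheses. If the physical map satisfies the cone
condition, their discrepancy level contains a uniform bound on the derivative
error of the surrogate, which training does not supply. If the surrogate
satisfies it, this term is absent. They point out that small approximation
errors do not transfer the condition from the physical map to the surrogate,
and they keep the second alternative as an assumption. Whether any accurate
network fulfils that assumption has, to our knowledge, not been asked.

The closest results concern injectivity. \citet{Burman2026} show that
$C^1$-accurate networks inherit injectivity and local Lipschitz stability from
a forward map on a finite-dimensional latent space. Without stability of the
target, injective networks on $\R^d$ are universal if they have at least $2d+1$
outputs \citep[Theorem~15]{Puthawala2022}, and injective neural operators are
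universal with no such restriction \citep{Furuya2023}. These constructions
pass to the graph of the target, an idea that we borrow, but they do not bound
the linearisation error relative to the change in the data. Other structures
that survive neural approximation include convexity and quasiconvexity
\citep{ParkKim2026}. In the negative direction, \citet{Johnson2019} uses level
sets to show that narrow networks are not universal. Our obstruction also comes
from level sets, but it persists at every width. Nonlinearity conditions for
networks have also been studied with the weights as the unknown
\citep{SHN2023}, whereas here the weights are frozen and the unknown is the
input.

Throughout, $\M$ and $\Y$ are real separable Hilbert spaces. After translation
and scaling, the initial guess is $0$ and the admissible parameters form the
open unit ball $B\subset\M$. For $G\in C^1(B,\Y)$ put
$R_G(m,m'):=G(m)-G(m')-DG(m)(m-m')$. We say that $G$ has \emph{cone constant}
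$\eta$ if
\begin{equation}
 \|R_G(m,m')\|\le\eta\,\|G(m)-G(m')\|\qquad\text{for all }m,m'\in B,
 \label{eq:tcc}\tag{TCC}
\end{equation}
and we use the same words on other convex sets. One inversion needs
\eqref{eq:tcc} only with $m'$ equal to the truth $m^\dagger$, but a surrogate
is built without knowing $m^\dagger$. For $\eta<1$, we therefore say that
$\F\in C^1(B,\Y)$ has \emph{$\eta$-cone surrogates} if it is the limit,
uniformly on compact subsets of $B$, of networks with cone constant $\eta$.
Our question is which forward maps have cone surrogates.

Two numbers govern the answer. The first is the number of measurements
$s:=\dim\Y\le\infty$. The second is the \emph{active dimension}
\[
 d(\F):=\dim N(\F)^\perp,\qquad N(\F):=\bigcap_{m\in B}\ker D\F(m).
\]
The space $N(\F)^\perp$ is the closed span of all Landweber directions
$D\F(m)^*y$. It is the untruncated form of an active subspace
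\citep{Constantine2014}.

We prove the following results.
\begin{itemize}
\item Generic level sets of a network can be flat only if they are parallel.
 As a consequence, a map with $s<d(\F)$ has no cone surrogates, even if its own
 cone constant is arbitrarily small (Section~\ref{sec:obstruction}).
\item If $s=\infty$, then $\F$ has $\eta$-cone surrogates exactly when it has
 cone constant $\eta$. If $s<\infty$ and $D\F$ has constant rank, the only
 further requirement is $s\ge d(\F)$, at an arbitrarily small loss in $\eta$
 (Theorems~\ref{thm:infinite} and~\ref{thm:constant-rank}).
\item If the rank varies, $s\ge2d(\F)-1$ suffices for small $\eta$. This bound
 is optimal for ReLU networks, and for surrogates of any architecture whose
 cone condition survives small perturbations (Section~\ref{sec:varying}).
\item An implicit layer gives cone-preserving approximation whenever $D\F$ is
 surjective, with no condition on $d(\F)$ (Section~\ref{sec:implicit}).
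\item With cone surrogates, unpreconditioned Landweber iteration is a
 regularisation method, and its discrepancy level involves the surrogate error
 at the truth only (Section~\ref{sec:landweber}).
\end{itemize}
Section~\ref{sec:conclusions} lists the limitations of these results. The
longer constructions are collected in Appendix~\ref{app:proofs}.

\section{Networks that violate the cone condition}
\label{sec:obstruction}

We begin with the obstruction, which comes from comparing the level sets
required by \eqref{eq:tcc} with those that a network can produce. If $G$ has
cone constant $\eta<1$, then
\begin{equation}
 (1-\eta)\|G(m)-G(m')\|\le\|DG(m)(m-m')\|\le(1+\eta)\|G(m)-G(m')\|.
 \label{eq:two-sided}
\end{equation}
Hence, as observed by \citet{HNS1995}, its level sets are flat:
\begin{equation}
 \{m'\in B:\ G(m')=G(m)\}=\bigl(m+\ker DG(m)\bigr)\cap B.
 \label{eq:flat}
\end{equation}
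In particular, $\ker DG$ is constant on each level set. It may still rotate
from one level set to the next.

\subsection{Level sets of networks}

\begin{definition}[Networks]
\label{def:network}
An activation $\sigma$ is \emph{admissible} if it is real analytic on $\R$ and
there are affine functions $\sigma^\pm$ with $\sigma(t)-\sigma^\pm(t)\to0$ as
$t\to\pm\infty$. A \emph{network} is a map $G(m)=\Phi f_\theta(\Psi m)$ with
$\Psi\in\Lop(\M,\R^r)$ and $\Phi\in\Lop(\R^{r'},\Y)$, where $f_\theta(x)$ is an
affine function of $(x,z_1,\dots,z_n)$. The units are $z_j=\sigma_j(q_j)$,
with $\sigma_j$ admissible and $q_j$ affine in $(x,z_1,\dots,z_{j-1})$.
\end{definition}

The functions $\tanh$, logistic, softplus, GELU and SiLU are admissible. With
these activations the definition covers dense, residual and convolutional
layers, DeepONets with such a branch, and Fourier neural operators on a fixed
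grid. ReLU is treated in Proposition~\ref{prop:relu}.

We may assume that $\Psi$ is onto. Call $Z\subset\M$ \emph{negligible} if
$\Psi Z$ lies in the zero set of a nonzero real analytic function on $\R^r$.
Such sets are nowhere dense and null for every nondegenerate Gaussian measure,
and a finite union of them is negligible.

The next lemma sends the input to infinity along a ray, a device familiar from
the study of identifiability of weights \citep{Sussmann1992}. It uses the fact
that only finitely many limiting networks can arise in this way.

\begin{lemma}[Segments on which a network is constant]
\label{lem:segments}
For every network $G$ there is a negligible set $Z$ with the following
property. If $m\notin Z$ and $G$ is constant on the segment $[m,m+v]$, then
$v\in N(G)$.
\end{lemma}
\begin{proof}
For $\pi\in\{-,0,+\}^n$, let $G^\pi$ be the network obtained by replacing
$\sigma_j$ with $\sigma_j^{\pi_j}$ whenever $\pi_j\ne0$. Let $Z$ be the union
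of the sets $\{G=G^\pi\}$ over those $\pi$ for which $G^\pi\not\equiv G$. It is
negligible, because each $\|G-G^\pi\|^2$ is an analytic function of $\Psi m$.

We claim that for every $v\in\M$ there are $\pi$ and $\alpha\in\Y$ such that,
for all $m\in\M$,
\begin{equation}
 G^\pi(m+tv)=G^\pi(m)+t\alpha\quad(t\in\R),\qquad
 \lim_{t\to+\infty}(G-G^\pi)(m+tv)=0.
 \label{eq:asymptote}
\end{equation}
We choose $\pi_1,\pi_2,\dots$ in turn so that each unit $z_j$ and its
counterpart $z_j^\pi$ satisfy \eqref{eq:asymptote}, with a slope independent of
$m$. If this holds for the first $j-1$ units, it holds for $q_j$ and $q_j^\pi$
with some slope $\alpha_j$. Let $\pi_j$ be the sign of $\alpha_j$. If
$\alpha_j=0$, then $z_j^\pi$ is constant along $v$, and $z_j-z_j^\pi\to0$ by
continuity of $\sigma_j$. Otherwise $z_j^\pi$ is an affine function of
$q_j^\pi$, and $q_j\to\pm\infty$ gives
$z_j=\sigma_j^{\pi_j}(q_j)+o(1)=z_j^\pi+o(1)$. The output is affine in the
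input and the units, so the claim follows.

Now let $G$ be constant on $[m,m+v]$ with $m\notin Z$. By analyticity it is
constant on the whole line $m+\R v$, so \eqref{eq:asymptote} gives
$G(m)=G^\pi(m)+t\alpha+o(1)$. Thus $\alpha=0$ and $G(m)=G^\pi(m)$. Since
$m\notin Z$, we have $G\equiv G^\pi$, and $G^\pi$ is invariant along $v$.
\end{proof}

Put $k(G):=\max_m\rank DG(m)$. By analyticity, a network is invariant along
$N(G)$ on all of $\M$, so $k(G)\le\min\{d(G),s\}$.

\begin{theorem}[Dichotomy for networks]
\label{thm:dichotomy}
Let $G$ be a network. The following hold for all $m^\dagger$ outside a
negligible set.
\begin{enumerate}
\item[(i)] If $k(G)=d(G)$, then $G$ has cone constant $O(\rho)$ on the ball of
 radius $\rho$ about $m^\dagger$, as $\rho\to0$.
\item[(ii)] If $k(G)<d(G)$ and $W$ is any complement of $N(G)$, there are
 $m\in m^\dagger+W$ arbitrarily close to $m^\dagger$ with
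 \begin{equation}
  \ip{DG(m)(m-m^\dagger)}{G(m)-G(m^\dagger)}<0.
  \label{eq:ascent}
 \end{equation}
 For these points, $\|R_G(m,m^\dagger)\|>\|G(m)-G(m^\dagger)\|$.
\end{enumerate}
\end{theorem}
\begin{proof}
Exclude the set of Lemma~\ref{lem:segments} and the negligible set on which
$\rank DG<k(G)$.

(i) Let $P$ be the orthogonal projection onto $N(G)^\perp$. Then
$\|DG(m^\dagger)h\|\ge\mu\|Ph\|$ for some $\mu>0$, and
$\|(DG(m)-DG(m^\dagger))h\|\le c\rho\|Ph\|$ on the ball. With $h=m-m'$, this
gives $\|R_G(m,m')\|\le2c\rho\|Ph\|$ and
$\|G(m)-G(m')\|\ge(\mu-c\rho)\|Ph\|$.

(ii) Suppose the inner product is nonnegative near $m^\dagger$ in
$m^\dagger+W$. Then $t\mapsto\|G(m^\dagger+tv)-G(m^\dagger)\|^2$ is
nondecreasing on $[0,1]$ for all small $v\in W$. Near $m^\dagger$, the
restriction of $G$ to $m^\dagger+W$ has constant rank $k(G)<\dim W$. The rank
theorem gives a small $v\in W\setminus\{0\}$ with
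$G(m^\dagger+v)=G(m^\dagger)$. By monotonicity $G$ is constant on
$[m^\dagger,m^\dagger+v]$, so $v\in N(G)$, a contradiction. Finally, with
$u=G(m)-G(m^\dagger)$, inequality \eqref{eq:ascent} reads
$\ip{R_G(m,m^\dagger)}{u}>\|u\|^2$.
\end{proof}

\begin{remark}
In case (ii), the monotonicity of Landweber iteration fails along with the cone
condition. By \eqref{eq:ascent}, a step from $m$ with the exact surrogate data
$G(m^\dagger)$ increases the error for every step size. An injective positive
preconditioner $C$ does not help. Its space $\M_C=\ran C^{1/2}$ is dense, so it
contains a complement $W$, and the same inner product appears when the error is
expanded in the norm of $\M_C$.

As an illustration, the GenDeepONet described by \citet[Section~7.3]{Gai2026}
maps $400$ coordinates to $300$ coefficients through GELU residual blocks. A
network of this shape falls under (ii) unless it is exactly invariant along a
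$100$-dimensional subspace of its input coordinates.
\end{remark}

Networks built from ReLU, leaky ReLU and max pooling are continuous, and affine
on each cell of a finite hyperplane arrangement. We call them \emph{piecewise
affine}. For these we read \eqref{eq:tcc} and the definition of $N(G)$ with $m$
restricted to the open cells.

\begin{proposition}[Piecewise affine networks]
\label{prop:relu}
If a piecewise affine network $G$ has cone constant $\eta<1$, then
$d(G)\le s$. Moreover, for $m,m'\in B$, we have $G(m)=G(m')$ if and only if
$m-m'\in N(G)$.
\end{proposition}
\begin{proof}
Let $J_1,J_2$ be the derivatives on two cells that share a facet inside $B$,
and let $J_1v=0$. If $v$ is parallel to the facet, then $J_2v=0$ by continuity
of $G$. Otherwise some line with direction $v$ meets both open cells inside
$B$. By \eqref{eq:flat}, $G$ is constant on its intersection with $B$, and
again $J_2v=0$. Any two cells that meet $B$ are joined by a chain of such
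facets. All their derivatives therefore have kernel $N(G)$, so $d(G)\le s$.
There are finitely many cells, so \eqref{eq:two-sided} and continuity bound
$\|G(m)-G(m')\|$ above and below by positive multiples of $\dist(m-m',N(G))$.
\end{proof}

\subsection{Too few measurements}

\begin{theorem}[Obstruction]
\label{thm:obstruction}
Let $\F\in C^1(B,\Y)$ with $s<d(\F)$. There are a compact set $K\subset B$ and
$\epsilon_0>0$ such that every network $G$ with $\sup_K\|G-\F\|<\epsilon_0$
falls under Theorem~\ref{thm:dichotomy}(ii), and no piecewise affine network
with this accuracy has a cone constant below one. In particular, $\F$ has no
cone surrogates.
\end{theorem}
\begin{proof}
Take $V\subset N(\F)^\perp$ of dimension $s+1$. For each unit vector $v\in V$
there are $m$ and $t$ with $m,m+tv\in B$ and $\F(m+tv)\ne\F(m)$. By
compactness, the unit sphere of $V$ is covered by finitely many closed sets
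$S_i$, with $m_i\in B$ and $m_i+t_iS_i\subset B$, such that
\[
 \|\F(m_i+t_iv)-\F(m_i)\|\ge2\epsilon_0\qquad(v\in S_i)
\]
for some $\epsilon_0>0$. Let $K$ be the union of the sets
$\{m_i\}\cup(m_i+t_iS_i)$. A map within $\epsilon_0$ of $\F$ on $K$ is
invariant along no nonzero $v\in V$. For a network this gives
$d(G)\ge s+1>k(G)$. For a piecewise affine network with cone constant below
one, it contradicts Proposition~\ref{prop:relu}.
\end{proof}

\begin{example}[Darcy flow in a column]
\label{ex:darcy}
Let $(p'/a)'=0$ on $(0,1)$ with $p(0)=0$ and $p(1)=1$. The resistivity is
$a=1+\rho m$ with $0<\rho<1/5$, and the pressure is observed at
$0<\xi_1<\dots<\xi_s<1$. Then
\[
 \F(m)_j=\frac1{b(m)}\int_0^{\xi_j}a,\qquad b(m):=\int_0^1a,
\]
and this formula defines $\F$ on the unit ball of $\M=L^2(0,1)$.
Differentiation gives
\[
 (D\F(m)h)_j=\frac{\rho}{b(m)}\Bigl(\int_0^{\xi_j}h-\F(m)_j\int_0^1h\Bigr),
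 \qquad
 D\F(m)(m-m')=\frac{b(m')}{b(m)}\bigl(\F(m)-\F(m')\bigr).
\]
Thus $\F$ has cone constant $2\rho/(1-\rho)<1/2$, and $D\F(m)$ is onto. Since
$\F$ is not constant, $h\in N(\F)$ exactly when all $s+1$ integrals of $h$
vanish. Hence $d(\F)=s+1$, and $\F$ has no cone surrogates, however small
$\rho$ is and however many interior sensors are used.
\end{example}

\section{Approximation that preserves the cone condition}
\label{sec:approx}

We now construct cone surrogates. All networks in this section can be taken
with one hidden layer and any prescribed admissible activation that is not
affine. The existence statements also hold for ReLU networks
(Remark~\ref{rem:relu}).

A necessary condition is that $\F$ itself satisfies \eqref{eq:tcc}.
\citet[Section~5.1]{Gai2026} note this when the derivatives converge. In fact,
convergence of the values is enough.

\begin{proposition}[Closedness]
\label{prop:closed}
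If $G_n\in C^1(B,\Y)$ have cone constant $\eta$ and converge uniformly on
compact sets to $\F\in C^1(B,\Y)$, then $\F$ has cone constant $\eta$.
\end{proposition}
\begin{proof}
Let $\phi_n(t)=G_n(m'+t(m-m'))-G_n(m')$, and define $\phi$ from $\F$ in the
same way. Since $\|t\phi_n'-\phi_n\|\le\eta\|\phi_n\|$, integrating
$(\phi_n/t)'$ gives
\[
 \|\phi_n(1)-\phi_n(a)/a\|\le\eta\int_a^1t^{-2}\|\phi_n(t)\|\,dt\qquad(0<a<1).
\]
Let $n\to\infty$, divide by $1-a$ and let $a\uparrow1$. The result is
$\|\phi'(1)-\phi(1)\|\le\eta\|\phi(1)\|$.
\end{proof}

The constructions use one perturbation estimate. Suppose that $f$ has cone
constant $\eta\le1$ on a convex set on which $\|Dg-Df\|\le\xi$. With $h=m-m'$,
we have $\|R_g-R_f\|\le2\xi\|h\|$ and
$\|f(m)-f(m')\|\le\|g(m)-g(m')\|+\xi\|h\|$. Therefore
\begin{equation}
 \|R_g(m,m')\|\le\eta\|g(m)-g(m')\|+3\xi\|h\|.
 \label{eq:perturbation}
\end{equation}
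The last term can be absorbed if $f$ has a Lipschitz inverse. The task is to
create such an inverse without spoiling the cone constant.

\subsection{Infinite-dimensional data}

When the data space has unused directions, a linear skip connection into those
directions is enough.

\begin{proposition}[Repair of a trained network]
\label{prop:repair}
Let $\F$ have cone constant $\eta<1$, and let $P$ be the orthogonal projection
onto a finite-dimensional space $V\subset\M$. Let $G=G\circ P$ be a network with
$\|(DG(m)-D\F(m))P\|\le\xi$ on $B\cap V$, and let $E:V\to\Y$ be a linear
isometry whose range is orthogonal to all values of $G$. Then, for $\lambda>0$,
the network $G+\lambda EP$ has cone constant
$(\eta^2+9\xi^2/\lambda^2)^{1/2}$ on $B$.
\end{proposition}
\begin{proof}
It suffices to consider $m,m'\in B\cap V$. The linear term does not change the
remainder, and the squared increment of $G+\lambda EP$ is
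$\|G(m)-G(m')\|^2+\lambda^2\|h\|^2$. Apply the Cauchy--Schwarz inequality to
\eqref{eq:perturbation}.
\end{proof}

Only the derivative error along the finitely many encoder directions enters
here. In the limit, even the small loss in $\eta$ can be avoided. Let $P_n$ be
increasing finite-rank orthogonal projections that converge strongly to the
identity, and put $T_n:=(1-1/n)P_n$.

\begin{theorem}[Infinite-dimensional data]
\label{thm:infinite}
Let $s=\infty$, $\F\in C^1(B,\Y)$ and $0<\eta<1$. Then $\F$ has $\eta$-cone
surrogates if and only if it has cone constant $\eta$. In that case there are
networks $\F_n$ with cone constant $\eta$ on $\overline B$ such that, for all
$m\in\overline B$,
\begin{equation}
 \|\F_n(m)-\F(T_nm)\|\le1/n,\qquad\|D\F_n(m)-D\F(T_nm)T_n\|\le1/n.
 \label{eq:sequence}
\end{equation}
\end{theorem}
\begin{proof}
Necessity is Proposition~\ref{prop:closed}. The networks are constructed in
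Appendix~\ref{app:infinite}.
\end{proof}

To recover the setting of \citet{Gai2026}, apply the theorem in $\M_C$, with
spectral projections of the compact preconditioner $C$. The encoders are then
bounded on $\M$, and $T_nm\to m$ in $\M$ uniformly on the closed unit ball of
$\M_C$, which is compact in $\M$. If $\F$ is continuous there, as they assume,
the uniform forward error on this ball tends to zero.

\subsection{Finitely many measurements}

For $s<\infty$ there may be no direction orthogonal to all values of the
forward map. We then let the skip connection rotate with the predicted data and
use
\begin{equation}
 f(m)=\F(m)+A(\F(m))\,m,
 \label{eq:twist}
\end{equation}
with a small matrix-valued function $A$. The added term is affine on each level
set of $\F$, so its remainder is controlled by the increment of $\F$. For
constant rank, this shows that Theorem~\ref{thm:obstruction} describes the only
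obstruction.

\begin{theorem}[Characterisation for constant rank]
\label{thm:constant-rank}
Let $s<\infty$ and $0\le\eta<1$, and let $\F\in C^1(B,\Y)$ have a derivative of
constant rank. Then $\F$ has $\eta'$-cone surrogates for every
$\eta'\in(\eta,1)$ if and only if $\F$ has cone constant $\eta$ and
$s\ge d(\F)$.
\end{theorem}
\begin{proof}
Necessity follows from Proposition~\ref{prop:closed} and
Theorem~\ref{thm:obstruction}. Sufficiency is proved in
Appendix~\ref{app:constant-rank}.
\end{proof}

In Example~\ref{ex:darcy}, add a sensor at the boundary point $\xi_0=0$. It
always reads zero and changes neither the rank nor the active dimension. There
are now $d(\F)$ measurements, however, so cone surrogates exist.

\subsection{Derivatives of varying rank}
\label{sec:varying}

The cone condition does not force the rank to be constant, as the map
$(a,t)\mapsto(a,ta)$ shows near the origin. In general we obtain a bound of
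Whitney type.

\begin{theorem}[Arbitrary rank]
\label{thm:whitney}
For every integer $d\ge1$ there are $\eta_d,\gamma_d>0$ with
$\gamma_d\eta_d<1$ such that the following holds. Suppose that, on $2B$, the
map $\F\in C^1(2B,\Y)$ has active dimension $d$ and cone constant
$\eta\in(0,\eta_d]$. If $2d-1\le s<\infty$, then $\F$ has $\gamma_d\eta$-cone
surrogates on $B$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:whitney} constructs a suitable $A$ in \eqref{eq:twist}.
\end{proof}

Call a $C^1$ map on $B\subset\R^d$ \emph{robust} if all maps sufficiently close
to it in $C^1$ have a cone constant below one. The networks in
Theorems~\ref{thm:constant-rank} and~\ref{thm:whitney} have Lipschitz inverses
on $B\cap N(\F)^\perp$, so by \eqref{eq:perturbation} they are robust there.

\begin{proposition}[Optimality of $2d-1$]
\label{prop:sharp}
Let $\eta>0$ and $2\le d\le s\le2d-2$.
\begin{enumerate}
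\item[(i)] There is a quadratic map $\F:\R^d\to\R^s$, with active dimension $d$
 and cone constant $\eta$ on $2B$, that is a limit on $B$ neither of robust
 maps nor of piecewise affine networks with cone constants below one.
\item[(ii)] For $d=s=2$, there is a smooth map with active dimension $2$ and
 cone constant $\eta$ on $2B$ that has no cone surrogates in the class of
 Definition~\ref{def:network}, robust or not.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Put $k=s-d+1$, write $m=(a,w,t)\in\R^k\times\R^{d-1-k}\times\R$, and let
$\F(m)=(a,w,\epsilon ta)$. Its remainder is $(0,0,-\epsilon(t-t')(a-a'))$, so
it has cone constant $4\epsilon$ on $2B$. Its derivative is injective where
$a\ne0$. For a continuous map $G$, consider
\[
 (a,a',w)\longmapsto G(a,w,\tfrac12)-G(a',0,-\tfrac12)
\]
on the closed ball of radius $1/2$ in $\R^s$. For $G=\F$ this is the linear
isomorphism $(a-a',w,\epsilon(a+a')/2)$. By Brouwer's theorem it has a zero
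whenever $G$ is close enough to $\F$ on $\frac34\overline B$. No such $G$ is
injective.

A robust map is injective. Otherwise a small bump at the midpoint of two points
with equal values would create a nonconvex level set, contrary to
\eqref{eq:flat}. A piecewise affine network close to $\F$, with cone constant
below one, is also injective. Indeed, the proof of
Theorem~\ref{thm:obstruction} with $V=\R^d$ gives $N(G)=\{0\}$, and
Proposition~\ref{prop:relu} applies.

(ii) Let $a(m)=m_1/(1+\epsilon m_2)$ and $q(a)=a^2-1/16$, and put
$\F(m)=(a,\epsilon q(a)m_2)$. As in Example~\ref{ex:darcy}, $a$ has cone
constant $O(\epsilon)$. The remainder of $q(a)m_2$ is
\[
 \bigl(q(a(m))-q(a(m'))\bigr)m_2'-q'(a(m))\,m_2\,Da(m)(m-m')
 =O\bigl(|a(m)-a(m')|\bigr).
\]
Hence $\F$ has cone constant $O(\epsilon)$. It maps the chords $m_2=\pm1/2$ to
the curves $(a,\pm\epsilon q(a)/2)$, which cross transversally at $(1/4,0)$ and
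$(-1/4,0)$. Both crossings persist for a network $G$ close to $\F$. If $G$ has
a cone constant below one, then \eqref{eq:flat} and analyticity make it
constant on two whole lines close to $m_1=\pm(1+\epsilon m_2)/4$, with values
close to $(\pm1/4,0)$. These lines intersect, a contradiction.
\end{proof}

\section{An implicit architecture}
\label{sec:implicit}

The obstruction of Section~\ref{sec:obstruction} is specific to feed-forward
evaluation. The Darcy map, for instance, solves the equations
$\int_0^{\xi_j}a=y_j\int_0^1a$, which are affine in $m$ for fixed $y$. This
suggests an implicit layer \citep{Bai2019} of the special form
\begin{equation}
 A_\theta(y)\,\Psi m=b_\theta(y),
 \label{eq:implicit}
\end{equation}
where $A_\theta:\R^s\to\R^{s\times r}$ and $b_\theta:\R^s\to\R^s$ are networks
and the solution $y$ is the output. Its level sets are flat by construction and
are free to rotate.

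\begin{theorem}[Implicit surrogates]
\label{thm:implicit}
Let $\F\in C^1(B,\R^s)$ have cone constant $\eta<1$, let $D\F(m)$ be onto for
all $m\in B$, and let $\eta'>\eta$. Then $\F$ is the limit, uniformly on
compact sets, of maps $G\in C^1(B,\R^s)$ with cone constant $\eta'$ of the
following kind: for every $m\in B$, $G(m)$ is the unique solution of
\eqref{eq:implicit} in a compact set that does not depend on $m$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:implicit}.
\end{proof}

\section{Landweber regularisation with cone surrogates}
\label{sec:landweber}

The convergence theorem of \citet{Gai2026} needs a compact preconditioner,
which confines the iterates to a set where the surrogate is uniformly accurate,
and it covers only truths in $\M_C$. The networks of
Theorem~\ref{thm:infinite} satisfy the cone condition on the whole ball,
including the parts where they are inaccurate. We can therefore use the plain
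iteration
\begin{equation}
 m^{(n)}_{k+1}=m^{(n)}_k-\omega\,D\F_n(m^{(n)}_k)^*
 \bigl(\F_n(m^{(n)}_k)-y_n\bigr),\qquad m^{(n)}_0=0,
 \label{eq:landweber}
\end{equation}
stopped at the first index $k_n$ with
$\|\F_n(m^{(n)}_{k_n})-y_n\|\le\tau\Delta_n$.

\begin{assumption}[Forward problem and parameters]
\label{ass:landweber}
We have $s=\infty$, and $\F$ has cone constant $\eta\in(0,1/2)$ with
$\|D\F\|\le L$ on $B$. The networks $\F_n$ are those of
Theorem~\ref{thm:infinite}, $0<\omega\le(L+1)^{-2}$ and
$\tau>2(1+\eta)/(1-2\eta)$. The truth and the data satisfy
$\|m^\dagger\|<1/2$ and $\|y_n-\F(m^\dagger)\|\le\delta_n$, and the levels
$\Delta_n>0$ satisfy
\begin{equation}
 \Delta_n\ge\delta_n+\|\F_n(m^\dagger)-\F(m^\dagger)\|.
 \label{eq:level}
\end{equation}
\end{assumption}

\begin{remark}
The networks do not depend on $m^\dagger$, and the last term of
\eqref{eq:level} tends to zero. It can also be estimated from test data. If
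$m^\dagger$ and $J$ test parameters are drawn independently from one
distribution, then by exchangeability the largest test error bounds this term
with probability at least $J/(J+1)$ \citep{Vovk2005}.

For $s<\infty$, the assumption can be met in $\Y\oplus\ell^2$ with data
$(y_n,0)$. If the skip connection of Proposition~\ref{prop:repair} points into
the added directions, its effect on the update is the term
$-\omega\lambda^2Pm_k$. This is the damping of \citet{Scherzer1998} with a
constant coefficient, so fictitious measurements act as a Tikhonov penalty.
\end{remark}

\begin{theorem}[Regularisation without a preconditioner]
\label{thm:landweber}
Under Assumption~\ref{ass:landweber}, $k_n$ is finite, and up to this index the
iterates stay in $B$ and their error is nonincreasing. If $\Delta_n\to0$ and
$m^\dagger$ is the only solution of $\F(m)=\F(m^\dagger)$ in $B$, then
$m^{(n)}_{k_n}\to m^\dagger$ in $\M$.
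\end{theorem}
\begin{proof}
We use the following results of \citet{HNS1995}; see also
\citet[Proposition~2.2, Corollary~2.3 and Theorem~2.4]{KNS2008}. Let $G$ have
cone constant $\eta$, with $\omega\|DG\|^2\le1$ and
$\|y-G(m^\dagger)\|\le\Delta$. If $\Delta>0$, Landweber iteration for $G$
reaches the residual $\tau\Delta$ after finitely many steps, and until then the
error does not increase. If $\Delta=0$, it converges to a solution in $B$. The
first statement with $G=\F_n$ proves the first assertion.

Let $m_k$ be the iterates for $\F$ with exact data, so that
$m_k\to m^\dagger$. By \eqref{eq:sequence}, if $z_n\to z\in B$ and $r_n\to r$,
then $\F_n(z_n)\to\F(z)$ and $D\F_n(z_n)^*r_n\to D\F(z)^*r$. By induction,
$m^{(n)}_k\to m_k$ along any subsequence on which $k_n\ge k$. If $k_n=k$ along
a subsequence, the stopping rule gives $\F(m_k)=\F(m^\dagger)$, and so
$m_k=m^\dagger$. If $k_n\to\infty$ along a subsequence, monotonicity gives
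$\limsup_n\|m^{(n)}_{k_n}-m^\dagger\|\le\|m_k-m^\dagger\|$ for every $k$. Every
subsequence has a further subsequence of one of these two types.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Whether a neural operator can inherit the tangential cone condition depends on
how the number of measurements compares with the active dimension. With
infinite-dimensional data it always can. With fewer measurements than active
directions, no accurate feed-forward network of the types considered here does,
and the remedies we have found are to add outputs or to use an implicit layer.
For constant rank the threshold is exactly $s=d$.

The results have several limitations. They give no bounds on network size.
Theorem~\ref{thm:whitney} requires a small cone constant and loses a factor
$\gamma_d$ and half of the radius. For smooth networks that are not required to
be robust, we have proved that $2d-1$ cannot be lowered only for $d=2$.
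Definition~\ref{def:network} excludes normalisation and attention layers, and
we do not know whether they can produce rotating flat level sets in useful
generality. Finally, Theorem~\ref{thm:dichotomy} disproves monotonicity of the
error, but it does not show that the iteration diverges.

\appendix
\section{Approximation proofs}
\label{app:proofs}

For a pair of points $m,m'$ we write $h=m-m'$ and $u=\F(m)-\F(m')$. For a
linear map $J$ on $\R^d$ we write $\sigma_{\min}(J)=\min_{\|v\|=1}\|Jv\|$.

\subsection{Background results}
\label{app:background}

Networks with one hidden layer and a nonpolynomial $C^1$ activation approximate
every $C^1$ map between Euclidean spaces, together with its derivative,
uniformly on compact sets \citep[Theorem~4.1]{Pinkus1999}. After multiplication
by a cutoff, the map need only be defined near the compact set.

\begin{lemma}[From embeddings to networks]
\label{lem:embedding}
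Let $P$ be the orthogonal projection onto a finite-dimensional space
$V\subset\M$, and let $K=\overline B\cap V$. Let $f$ be $C^1$ near $K$ in $V$,
with values in a finite-dimensional subspace of $\Y$. Suppose that on $K$ it
has cone constant $\eta<1$ and satisfies $\|f(m)-f(m')\|\ge\mu\|h\|$ with
$\mu>0$. Then, for every $\eta'>\eta$, the map $f\circ P$ is a limit in
$C^1(\overline B)$ of networks with cone constant $\eta'$ on $\overline B$.
\end{lemma}
\begin{proof}
Take a network $g$ on $V$ within $\xi<\mu$ of $f$ in $C^1(K)$. Then
$\|g(m)-g(m')\|\ge(\mu-\xi)\|h\|$. By \eqref{eq:perturbation}, $g$ has cone
constant $\eta+3\xi/(\mu-\xi)$ on $K$, and $g\circ P$ has the same constant on
$\overline B$.
\end{proof}

\begin{remark}
\label{rem:relu}
One may instead take for $g$ the piecewise affine interpolant of a cutoff of
$f$ on a fine uniform triangulation. It converges in $W^{1,\infty}$, which
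suffices for \eqref{eq:perturbation} in the open cells, and it is a ReLU
network \citep{Arora2018}.
\end{remark}

\begin{lemma}[Rotating skip connection]
\label{lem:twist}
Let $K=\overline B\subset\R^d$, and let $\F$ be $C^1$ near $K$ with cone
constant $\eta<1$ on $K$. Let $A\in C^1(\Y,\Lop(\R^d,\Y))$ satisfy
$\|DA\|\le\ell$ on the convex hull of $\F(K)$. Suppose that, for some
$\beta>\ell$ and $\lambda>0$,
\begin{equation}
 \|u+A(\F(m))h\|\ge\beta\max\{\|u\|,\lambda\|h\|\}\qquad(m,m'\in K).
 \label{eq:transversal}
\end{equation}
Then the map $f$ in \eqref{eq:twist} satisfies
$\|f(m)-f(m')\|\ge(\beta-\ell)\max\{\|u\|,\lambda\|h\|\}$ and has cone constant
$(\eta+3\ell)/(\beta-\ell)$ on $K$.
\end{lemma}
\begin{proof}
Put $e=[A(\F(m))-A(\F(m'))]m'$, so that $\|e\|\le\ell\|u\|$. Then
\[
 f(m)-f(m')=u+A(\F(m))h+e,\qquad
 R_f=R_\F+e-\bigl(DA(\F(m))[D\F(m)h]\bigr)m.
\]
The first identity gives the lower bound. The second gives
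$\|R_f\|\le(\eta+3\ell)\|u\|$, since $\|D\F(m)h\|\le2\|u\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:infinite}}
\label{app:infinite}

Fix $n$, and let $V=\ran P_n$ and $K=\overline B\cap V$. The map
$f=\F\circ T_n$ is $C^1$ near $K$, with cone constant $\eta$ and some Lipschitz
constant $L$ on $K$. Its values and its derivatives along unit directions of
$V$ form a compact set. For every $\xi>0$ there is therefore a finite-rank
orthogonal projection $Q$ on $\Y$ such that $Qf$ is within $\xi$ of $f$ in
$C^1(K)$.

Since $s=\infty$, there is a linear isometry $E:V\to\ker Q$. Put
$\lambda=1/(3n)$ and $g=Qf+\lambda E$, so that
\[
 \|g(m)-g(m')\|^2=\|Qf(m)-Qf(m')\|^2+\lambda^2\|h\|^2.
\]
As $R_g=R_{Qf}$ and $\|Qf(m)-Qf(m')\|\le L\|h\|$, estimate
\eqref{eq:perturbation} shows that $g$ has cone constant
\[
 \frac{\eta L}{\sqrt{L^2+\lambda^2}}+\frac{3\xi}{\lambda}.
\]
For small $\xi\le\lambda$ this is strictly less than $\eta$.
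Lemma~\ref{lem:embedding} gives a network $\F_n$ with cone constant $\eta$
within $\lambda$ of $g\circ P_n$ in $C^1$, and \eqref{eq:sequence} follows.
Convergence on compact sets holds because $T_nz_n\to z$ whenever $z_n\to z$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:constant-rank}}
\label{app:constant-rank}

The map $\F$ factors through the orthogonal projection onto $N(\F)^\perp$, so
we may take $\M=\R^d$ with $d=d(\F)\le s$. Replacing $\F$ by $\F(t\,\cdot)$
with $t\uparrow1$, we may assume that the hypotheses hold on a larger
concentric ball. Let $K=\overline B$ and $S=\F(K)$, and let $k$ be the rank.
The case $k=0$ is trivial. Otherwise let $\mu>0$ be the smallest nonzero
singular value of $D\F$ on $K$.

\paragraph{Step 1: a normal frame that depends only on the data.}
By the rank theorem, locally $\F=g\circ\psi$, where $\psi$ is a $C^1$
submersion to $\R^k$ and $g$ is a $C^1$ embedding. Hence $\ran D\F$ is locally
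constant on level sets. By \eqref{eq:flat} these are convex, so both $\ker D\F$
and $\ran D\F$ are constant on each of them.

The orthogonal projection of $m\in K$ onto $(\ker D\F(m))^\perp$ is the point
of its level set nearest to the origin. It lies in $K$, and it is continuous in
$m$ because the rank is constant. Since $\F:K\to S$ is a quotient map, this
point equals $p(\F(m))$ for a continuous map $p:S\to K$.

The vector bundles $\ker D\F$ and $(\ran D\F)^\perp$ over the contractible set
$K$ are trivial, and their ranks satisfy $d-k\le s-k$. There is therefore a
continuous family $U(m)\in\Lop(\R^d,\Y)$ that maps $\ker D\F(m)$ isometrically
into $(\ran D\F(m))^\perp$ and vanishes on $(\ker D\F(m))^\perp$. Put
$A_0=U\circ p$. Then $A_0(\F(m))$ has the same two properties.

\paragraph{Step 2: short secants are nearly tangent.}
Fix $\alpha\in(0,1/2)$. We claim that there is $\varrho>0$ such that
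\begin{equation}
 \dist(u,\ran D\F(m))\le\alpha\|u\|\qquad
 \text{whenever }m,m'\in K\text{ and }\|u\|\le\varrho.
 \label{eq:tangent}
\end{equation}
Otherwise there are violating pairs with $u_j\to0$. Replacing each point $m$ by
$p(\F(m))$ changes neither $u_j$ nor the range. Along a subsequence both points
then converge to the same limit. In a factorisation $\F=g\circ\psi$ near this
limit,
\[
 u_j=g(a_j)-g(a_j')=Dg(a_j)(a_j-a_j')+o(\|a_j-a_j'\|).
\]
Since $Dg$ is injective, the last term is $o(\|u_j\|)$, a contradiction.

\paragraph{Step 3: the lower bound.}
Choose a matrix polynomial $A_1$ within $\alpha$ of $A_0$ on $S$. Let
$0<\lambda\le\min\{\mu/2,\alpha\varrho/4\}$ and $A=\lambda A_1$. We verify
\eqref{eq:transversal} with $\beta=1-2\alpha$.

If $\|u\|>\varrho$, then $\|A(\F(m))h\|\le4\lambda\le\alpha\|u\|$ and
$\lambda\|h\|\le\|u\|$, which suffices. If $\|u\|\le\varrho$, split
$h=h_0+h_1$ orthogonally with $h_0\in\ker D\F(m)$, and put
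$q^2=\|u\|^2+\lambda^2\|h_0\|^2$. By \eqref{eq:two-sided},
$\lambda\|h_1\|\le2\lambda\|u\|/\mu\le\|u\|$, so
$q\ge\max\{\|u\|,\lambda\|h\|\}$. The vector $w=\lambda A_0(\F(m))h$ has norm
$\lambda\|h_0\|$ and is orthogonal to $\ran D\F(m)$. By \eqref{eq:tangent},
$|\ip uw|\le\alpha\|u\|\|w\|$, and hence $\|u+w\|\ge(1-\alpha)q$. Replacing
$A_0$ by $A_1$ costs at most $\alpha\lambda\|h\|\le\alpha q$.

\paragraph{Step 4: passage to a network.}
For fixed $\alpha$, Lemma~\ref{lem:twist} applies with $\ell=O(\lambda)$. As
$\lambda\to0$, it gives maps $f$ with Lipschitz inverses that converge to $\F$
on $K$, with cone constants tending to $\eta/(1-2\alpha)$. Choose $\alpha$ so
that this limit is below $\eta'$, and apply Lemma~\ref{lem:embedding}.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:whitney}}
\label{app:whitney}

As above, take $\M=\R^d$, $K=\overline B$ and $S=\F(K)$. We build $A$ from
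local perturbations on a net, in the spirit of the quantitative transversality
of \citet{Donaldson1996}. They are combined by the Lov\'asz local lemma
\citep[Corollary~5.1.2]{AlonSpencer2016}: finitely many events can be avoided
simultaneously if each has probability at most $1/(e\nu)$ and is mutually
independent of all but $\nu-1$ of the others. We assume $\eta\le1/24$, and all
further smallness conditions on $\eta$ will depend only on $d$.

\paragraph{Step 1: points with similar data have similar derivatives.}
For $m,m'\in K$ and $\|v\|<1$, put $z=m-v\in2B$. Then
\[
 (D\F(m')-D\F(m))v=R_\F(m,z)-R_\F(m',z)+R_\F(m',m).
\]
The right-hand side has norm at most $2\eta\|\F(m)-\F(z)\|+2\eta\|u\|$. By
\eqref{eq:two-sided} and homogeneity,
\begin{equation}
 \|(D\F(m')-D\F(m))v\|\le4\eta\|D\F(m)v\|+2\eta\|u\|\,\|v\|\qquad(v\in\R^d).
 \label{eq:three-point}
\end{equation}

\paragraph{Step 2: a random skip connection.}
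Fix $\varrho>0$. Let $y_i=\F(m_i)$, with $m_i\in K$, form a maximal
$\varrho$-separated subset of $S$, and put $J_i=D\F(m_i)$. If
$\|y_j-y_i\|\le6\varrho$, then $J_i(m_j-m_i)$ is within $\varrho/4$ of
$y_j-y_i$. For fixed $i$, these vectors are $\varrho/2$-separated, have norm at
most $7\varrho$, and lie in a space of dimension at most $d$. Comparing
volumes, there are at most $\nu:=29^d$ such indices $j$.

Choose $\varphi_i\in C^1(\Y,[0,1])$ equal to one on
$\{\|y-y_i\|\le\varrho\}$, supported in $\{\|y-y_i\|<2\varrho\}$, and with
gradient at most $2/\varrho$. Fix a subspace $\Y_0\subset\Y$ of dimension
$2d-1$. Let $X_i\in\Lop(\R^d,\Y_0)$ be random matrices whose columns are all
independent and uniform in the unit ball of $\Y_0$. For a constant
$c\in(0,1)$ to be fixed, put
\[
 \kappa=8\eta/c,\qquad\lambda=\kappa\varrho,\qquad
 A(y)=\lambda\sum_i\varphi_i(y)X_i.
\]
At most $\nu$ supports contain any given point. With $\Lambda=2\nu\sqrt d$, we
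therefore have $\|A\|\le\Lambda\lambda$ and $\|DA\|\le\Lambda\kappa$.

There is a constant $c_d$ such that, for every fixed $J\in\Lop(\R^d,\Y)$,
\begin{equation}
 \mathbb P\bigl(\sigma_{\min}(J+X_i)<t\bigr)\le c_dt^d.
 \label{eq:small-ball}
\end{equation}
To see this, project onto $\Y_0$, which does not increase $\sigma_{\min}$. On
the event in question, some column is within $\sqrt d\,t$ of the span of the
others. Given the others, this confines a column of $X_i$ to the
$\sqrt d\,t$-neighbourhood of an affine subspace of codimension at least $d$ in
$\Y_0$.

\paragraph{Step 3: avoiding all bad events.}
Let $\mathcal E_i$ be the event that $\sigma_{\min}(J_i+A(y))<c\lambda$ for
some $y\in S$ with $\|y-y_i\|\le\varrho$. It is empty unless
$\|J_iv\|<2\Lambda\lambda$ for some unit vector $v$. In that case, by
\eqref{eq:tcc}, each such $y$ is within $(\eta+4\Lambda\kappa)\varrho$ of the
disc
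\[
 y_i+\{w\in J_i(v^\perp):\|w\|\le\varrho\},
\]
whose dimension is at most $d-1$. Suppose that $\eta+4\Lambda\kappa\le c$, and
take a $c\varrho$-net in the disc with at most $(3/c)^{d-1}$ points. On
$\mathcal E_i$, some net point $y'$ is within $2c\varrho$ of $y$, and hence
$\sigma_{\min}(J_i+A(y'))<3\Lambda c\lambda$. Since $\varphi_i(y')=1$, we may
condition on all $X_j$ with $j\ne i$ and apply \eqref{eq:small-ball}. This
gives
\[
 \mathbb P(\mathcal E_i)\le(3/c)^{d-1}c_d(3\Lambda c)^d=3^{2d-1}c_d\Lambda^d\,c.
\]
Fix $c$, depending only on $d$, so that this is at most $1/(e\nu)$. The
condition $\eta+4\Lambda\kappa\le c$ then holds for small $\eta$.

The event $\mathcal E_i$ depends only on those $X_j$ with
$\|y_j-y_i\|<3\varrho$. It is thus independent of the family of all
$\mathcal E_l$ with $\|y_l-y_i\|>6\varrho$. By the local lemma we can fix a
realisation in which no $\mathcal E_i$ occurs.

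\paragraph{Step 4: the lower bound and passage to a network.}
Let $m,m'\in K$, and choose $i$ with $\|\F(m)-y_i\|\le\varrho$. Put
$q=\|(J_i+A(\F(m)))h\|$ and $M=1+\Lambda/c$. By Step~3, $q\ge c\lambda\|h\|$,
and hence $\|J_ih\|\le Mq$. Assume $32\eta M\le1$. Since
$2\eta\varrho=c\lambda/4$, estimate \eqref{eq:three-point} gives
$\|(D\F(m)-J_i)h\|\le(4\eta M+1/4)q$. In particular $\|D\F(m)h\|\le2Mq$, so
$\|u-D\F(m)h\|\le4\eta Mq$ by \eqref{eq:two-sided}. Together these give
$\|u-J_ih\|\le q/2$, and therefore
\[
 \|u+A(\F(m))h\|\ge q/2\ge c\lambda\|h\|/2.
\]
Since $\|u\|\le\|u+A(\F(m))h\|+\Lambda\lambda\|h\|$, condition
\eqref{eq:transversal} holds with $\beta=c/(c+2\Lambda)$.

For small $\eta$ we have $\ell:=\Lambda\kappa\le\beta/2$.
Lemma~\ref{lem:twist} gives a map $f$ with a Lipschitz inverse and cone
constant $2(1+24\Lambda/c)\eta/\beta$. This constant does not depend on
$\varrho$, whereas $\|f-\F\|\le\Lambda\kappa\varrho$ on $K$. Take
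$\gamma_d=3(1+24\Lambda/c)/\beta$ and $\eta_d<1/\gamma_d$ small enough, let
$\varrho\to0$, and apply Lemma~\ref{lem:embedding}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:implicit}}
\label{app:implicit}

\paragraph{Step 1: truncation.}
Each $D\F(m)$ has finite rank, so \eqref{eq:two-sided} shows that $\F$ is
weakly sequentially continuous on $B$. Fix $t<1$. We claim that, for large $n$,
$D\F(m)P_n$ is onto whenever $\|m\|\le t$. Otherwise, along a subsequence,
there are counterexamples $m_n\rightharpoonup m$. Choose an $s$-dimensional
space $V\subset\ran P_{n_0}$ on which $D\F(m)$ is injective. For $n\ge n_0$
there is $v_n\in V\cap\ker D\F(m_n)$ of norm $(1-t)/2$, and we may assume
$v_n\to v$. By \eqref{eq:flat}, $\F(m_n+v_n)=\F(m_n)$. Hence $\F(m+v)=\F(m)$
and $D\F(m)v=0$, a contradiction.

Replacing $\F$ by $\F(t^2P_n\,\cdot)$, we may assume that $\M=\R^r$ and that
the hypotheses hold on a concentric open ball $B'\supset K=\overline B$.

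\paragraph{Step 2: an exact implicit equation.}
For $y$ in the open set $\F(B')$, the level set is $B'\cap L(y)$, where $L(y)$
is an affine space of dimension $r-s$. Choose $r-s+1$ affinely independent
points on one level set, and local $C^1$ right inverses of $\F$ through them.
Their values span $L(y)$ for nearby $y$. Hence the orthogonal projection
$\Pi(y)$ onto the normal space of $L(y)$, and the point $p(y)\in L(y)$ nearest
to the origin, are $C^1$ functions of $y$.

Let $S\subset\F(B')$ be a compact neighbourhood of $\F(K)$. Choose a matrix
polynomial $W$ so close to $D\F\circ p$ that $A=W\Pi$ has rank $s$ on $S$. Put
$b=Ap$ and $H(y,m)=A(y)m-b(y)$. For $y\in S$ and $m\in B'$, we have $H(y,m)=0$
exactly when $\F(m)=y$. Differentiating at $m\in K$ gives
\[
 \partial_yH(\F(m),m)\,D\F(m)=-A(\F(m)),
\]
so $\partial_yH(\F(m),m)$ is invertible.

\paragraph{Step 3: approximation of the coefficients.}
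Take networks $A_n\to A$ and $b_n\to b$ in $C^1(S)$, and define $H_n$
accordingly. For $m\in K$, the only zero of $H(\cdot,m)$ in $S$ is interior and
nondegenerate. By compactness and the implicit function theorem, $H_n(\cdot,m)$
has exactly one zero $G_n(m)\in S$ for large $n$, and $G_n\to\F$ in $C^1(K)$.
Since $H_n$ is affine in $m$, for $y=G_n(m)$ and $y'=G_n(m')$ we have
\begin{equation}
 DG_n(m)(m-m')=\partial_yH_n(y,m)^{-1}\bigl[H_n(y,m')-H_n(y',m')\bigr].
 \label{eq:secant}
\end{equation}
The same identity holds for $\F$ and $H$.

Suppose that, along a subsequence, pairs $(m_n,m_n')\to(m,m')$ in $K\times K$
violate the cone constant $\eta'$ for $G_n$. If $\F(m)\ne\F(m')$, the limit
contradicts \eqref{eq:tcc} for $\F$. Thus $\F(m)=\F(m')=:y$. By
\eqref{eq:secant}, a violating pair has $G_n(m_n)\ne G_n(m_n')$, and we may
assume that the normalised differences converge to a unit vector $w$. Then
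\eqref{eq:secant} gives
\[
 \|w-\Gamma w\|\ge\eta',\qquad\Gamma:=\partial_yH(y,m)^{-1}\partial_yH(y,m').
\]
On the other hand, $D\F(m')$ is onto, so there are points $m_t'\to m'$ in $B'$
with $\F(m_t')=y-tw$ as $t\downarrow0$. Identity \eqref{eq:secant} and the cone
condition for $\F$ at the pairs $(m,m_t')$ give $\|w-\Gamma w\|\le\eta$, a
contradiction. \hfill$\square$

\end{document}
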